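# Adaptive Experiments on Unknown Networks Are Local Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who cannot see the interference network may try to recover it, or may try to allocate treatment well without it. We determine exactly what the second route can achieve. On a sparse Erdős–Rényi network with general neighborhood interference, the best welfare attainable in a number of rounds independent of the population size $n$ is the *local value*: the welfare of the best rule that sees only a bounded neighborhood of each unit. A policy that uses spillovers to pass messages approaches this value while identifying a vanishing fraction of the edges. Our main theorem is the converse. No policy, however adaptive and however much it computes, exceeds the local value during the first $\sigma^2\log n/(60\gamma^2)$ rounds, where $\sigma$ is the noise level and $\gamma$ bounds the influence of one neighbor. In this window, the optimal regret per unit and round converges to the gap between the global and local optima. The converse allows degrees and horizons as large as a small power of $n$. As a consequence, under a treatment–spillover interaction with mean degree $d$, the optimal regret is $\Theta(nd\log n)$, the order of the entropy of the network.

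## 1 Introduction

A platform that sends a promotion to some users also changes the behavior of their contacts, and it often does not know who those contacts are. It can experiment repeatedly, but it has far more users than rounds. How much welfare does it lose by not knowing the network? Must it reconstruct the network to recover that loss?

Gleich, Laber and Volfovsky (2026b) study this problem for an undirected network with an independent Bernoulli prior on the edges, unit-level outcomes and a per-round budget. They observe that additive spillovers reduce welfare to one score per unit. For other rewards, they bound the cost of network discovery between $n\log T$ and $n^2\log T$ and leave the gap open. Agarwal et al. (2024) and Wang et al. (2026) handle unknown networks by regressing each outcome on all treatments, which amounts to locating each unit's neighbors. These results do not say when locating neighbors is necessary.

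We answer this question under the same prior. Let $V_n^*$ be the per-capita welfare of an experimenter who knows everything. Let $V_{\rm loc}$ be the best per-capita welfare when each unit's treatment may depend only on a bounded neighborhood of that unit. Our contributions are the following.

1. **A locality barrier for all policies.** No policy improves on $V_{\rm loc}$ before order $\sigma^2\gamma^{-2}\log n$ rounds (Theorem 1). This holds although the policy is centralized and the horizon may far exceed the diameter of the network. Known limits on local algorithms therefore become statistical limits on experiments.

2. **The exact price of an unknown network.** For fixed mean degree, $V_{\rm loc}$ can be approached in a number of rounds independent of $n$, and $V_n^*$ in $O(\log n)$ rounds (Theorem 2). Until the barrier expires, optimal regret is $(V_n^*-V_{\rm loc}+o(1))nT$. The gap vanishes for additive spillovers. For a saturating direct effect and large mean degree, it is about half of the optimal welfare.

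3. **Tight costs of discovery.** For a treatment–spillover interaction, we find the optimal regret up to constants in $n$, $d$, $T$, $\sigma$ and $\gamma$ simultaneously (Theorem 3). On dense networks, a cost of order $n^2$ can be unavoidable (Proposition 1).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 describes the message-passing policy. Section 5 states the results, Section 6 applies them, and Section 7 discusses their limits. Proofs are in the appendices.

## 2 Background and Related Work

**Adaptive experimentation under interference.** Jamshidi et al. (2025) and Gleich et al. (2026a) bound regret on a known network. On an unknown network, Agarwal et al. (2024) obtain total regret $\tilde O(n^{4/3}T^{2/3})$ at bounded degree. Wang et al. (2026) obtain $\tilde O(n(sT)^{2/3})$ for $s$-sparse linear spillovers. We study populations that are large relative to the horizon, and we identify the leading constant of the regret for each reward function separately.

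**Working without the network.** Yu et al. (2022) and Shirani and Bayati (2024) estimate aggregate effects without recovering edges. Akbarpour et al. (2020) and Viviano and Rudder (2020) bound the value of network data for particular targeting problems. Our policy borrows from distributed computing, where messages are sent through noisy superpositions of neighbors' signals (Cornejo and Kuhn, 2010; Davies, 2023).

**Local algorithms.** Hatami et al. (2014) conjectured that local rules are asymptotically optimal on sparse random graphs. Gamarnik and Sudan (2017) disproved this, and Rahman and Virág (2017) showed that local rules are half-optimal for independent sets. Those theorems restrict the algorithm, whereas ours restricts only its observations. The closest reduction we know is that of Celentano et al. (2020), who bound a fixed number of first-order iterations by local estimation on a tree. Query lower bounds for a specific Gaussian problem appear in arXiv:2612.24697.

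**Sources of the techniques.** Our decoupling lemma is a version, respecting the order of time, of the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012). We use the rectangle property of communication protocols (Kushilevitz and Nisan, 1997). The consistency conditions in Lemma 1 resemble the local-field equations of Lacker et al. (2023). Appendix C uses the concentration argument of Frieze (1990) and the overlap calculation of Gamarnik and Li (2018); see also Gamarnik et al. (2021).

## 3 Model

**Setup.** There are $n$ units. The unknown symmetric adjacency matrix $\mathbf A$ has independent $\mathrm{Bern}(\rho)$ entries above the diagonal, where $\rho=d/n$ and $d\ge1$. Unit $i$ has neighborhood $\mathcal N_i$ and degree $d_i$, and $d_i^1$ denotes its number of treated neighbors.

In round $t$, a policy uses past data and independent randomness to choose $\mathbf Z_t\in\{0,1\}^n$ with $\|\mathbf Z_t\|_1\le B=\lfloor bn\rfloor$, where $0<b\le1$. It then observes
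$$Y_{t,i}=r_i(\mathbf Z_t)+\varepsilon_{t,i},\qquad i=1,\dots,n,$$
with independent $N(0,\sigma^2)$ noise.

**Outcome model.** Mean outcomes have the form
$$r_i(\mathbf Z)=r\big(\theta_i,\;Z_i,\;\{(\eta_{ij},Z_j):j\in\mathcal N_i\}\big).$$
The unobserved parameters $\theta_i$ and $\eta_{ij}$, one for each unit and each ordered pair, are independent and uniform on $[0,1]$. The function $r$ is measurable and otherwise arbitrary, so the model allows unit-specific effects, edge-specific effects and interactions of every order. Parameters shared by all units are absorbed into $r$. Our lower bounds hold even if the policy knows $r$.

**Assumption 1 (Bounded influence).** We have $|r(\theta,z,\emptyset)|\le\mu$, and inserting one pair into the last argument changes $r$ by at most $\gamma$.

Every bounded $r$ satisfies this assumption. The next assumption is used only to attain the local value.

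**Assumption 2 (Every edge matters).** Almost surely, for each $j\in\mathcal N_i$ there is an allocation at which switching $Z_j$ changes $r_i$.

**Welfare and regret.** Put $f=\sum_i r_i$ and define
$$W_t=\frac1n\,\mathbb E f(\mathbf Z_t),\qquad V_n^*=\frac1n\,\mathbb E\max_{\|\mathbf Z\|_1\le B}f(\mathbf Z),\qquad \mathrm{BayesReg}_T=n\sum_{t=1}^T(V_n^*-W_t).$$

**The local value.** Consider the Galton–Watson tree with root $o$ and Poisson($d$) offspring. Give it parameters as above, and give each vertex an independent uniform *seed*. A *local rule* decides whether to treat a vertex by a measurable, isomorphism-invariant function of a ball of fixed radius around it, including the parameters and seeds in the ball. Its *value* is $\mathbb E r_o$. Define
$$V_{\rm loc}=\sup\{\mathbb E r_o:\ \text{local rules with }\mathbb P(Z_o=1)\le b\}.$$
The supremum runs over all finite radii.

We use two standard facts. First, for fixed $d$, averages over units of bounded functions of fixed-radius balls converge in probability to their expectations on the tree. Second, the tree satisfies the mass-transport principle (Aldous and Lyons, 2007).

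Switching $Z_j$ changes $f$ by at most $2\mu+4\gamma d_j$. By Cauchy–Schwarz, two random allocations that differ on an expected fraction $\beta$ of the units have per-capita welfare within
$$C(\mu+\gamma d)\sqrt\beta \tag{1}$$
of each other. By mass transport, the same bound holds for two local rules on the tree.

## 4 Message Passing Through Spillovers

Under Assumption 2, each edge is a noisy channel in both directions. If $j$ is treated according to a bit of the experimenter's choice, that bit can be read from the outcomes of $j$'s neighbors. The experimenter thus learns something about the neighbor of a unit without learning who the neighbor is.

Algorithm 1 uses random colors to separate the channels entering a unit. To *probe* a set is to treat exactly that set for $m$ rounds and average each unit's outcomes. Any allocation that exceeds the budget is trimmed to $B$ units.

> **Algorithm 1: Spillover message passing**
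>
> **Input:** radius $R$, degree cap $d_{\max}$, number of colors $\chi$, grid $\Gamma\subset\mathbb R$, threshold $\delta$, repetitions $m$.
>
> 1. Give each unit an independent uniform color in $[\chi]$.
> 2. For each set $J$ of at most $d_{\max}+1$ colors, probe the units with colors in $J$. Call the averages $\hat r_i(J)$.
> 3. Call a color $k$, other than that of $i$, a *neighbor color* of $i$ if $|\hat r_i(J\cup\{k\})-\hat r_i(J)|>\delta/2$ for some $J\not\ni k$ with $|J|\le d_{\max}$. Store one such set as $J_{ik}$.
> 4. Form the *0-view* of $i$: its color, its neighbor colors, and the values $\hat r_i(J)$ for subsets $J$ of these colors, rounded down to $\Gamma$. Use a default symbol if there are more than $d_{\max}$ neighbor colors or some $|\hat r_i(J)|$ exceeds $\mu+\gamma d_{\max}+\delta$.
> 5. For $\ell=1,\dots,R$, encode the $(\ell-1)$-views as bit strings of a fixed length. For each bit position and each pair $(J,k)$ as in Step 3, probe the units with colors in $J$ together with the units of color $k$ whose bit is 1.
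>    Read the bit of $i$'s neighbor of color $k$ from probe $(J_{ik},k)$: it is 1 if $i$'s average is closer to $\hat r_i(J_{ik}\cup\{k\})$ than to $\hat r_i(J_{ik})$.
>    The *$\ell$-view* of $i$ is its 0-view together with the strings received.
> 6. Play each map from $R$-views to $\{0,1\}$ for one round. Commit to the allocation with the largest observed total.

**Complexity.** There are finitely many possible views, so the number of rounds before commitment does not depend on $n$. With the inputs fixed, the computation per round is linear in $n$. The function $r$ enters only through the choice of inputs and the bounds $\mu,\gamma$.

## 5 Theoretical Guarantees

We first bound every policy by the local value. We then show that the bound is attained, and finally compute the cost of exceeding it.

### 5.1 The Locality Barrier

**Theorem 1 (Locality barrier).** There are absolute constants $c,C>0$ with the following property. Suppose Assumption 1 holds and $d\le n^c$, and set
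$$T_*=\min\Big\{\frac{\sigma^2\log n}{60\gamma^2},\;n^c\Big\}.$$
Then every policy satisfies
$$W_t\le V_{\rm loc}+C(\mu+\gamma)n^{-c}\qquad\text{for all }t\le T_*.$$
Moreover, any list of at most $n^{3/2}$ pairs computed from these rounds contains at most $Cdn^{1-c}$ edges in expectation.

The scale $\sigma^2\gamma^{-2}\log n$ is the sample size needed to detect one effect of size $\gamma$ among $n$ candidates. Until then, pooling weak evidence from the whole population gives no advantage over local rules.

One cannot prove this by tracking how far information has traveled. Each treatment may depend on all earlier outcomes, and $T_*$ may be polynomial in $n$.

The proof in Appendix A instead conditions on the histories of a small number of units. After this conditioning, the endpoints of a typical edge behave almost like two independent parties who exchange only their treatments. We then build a local rule with the same behavior. The rule repairs each approximation error on the edge where it occurs, so errors do not spread through the tree.

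### 5.2 Attaining the Local and Global Values

**Theorem 2 (Two time scales).** Fix $r,d,b,\sigma$ and $\alpha>0$, and suppose Assumption 1 holds. There are constants $T_0$ and $C_0$ such that, for all large $n$:

1. if Assumption 2 holds, Algorithm 1 with suitable inputs has $W_t\ge V_{\rm loc}-\alpha$ for all $t>T_0$;
2. an explore-then-commit policy has $W_t\ge V_n^*-\alpha$ for all $t>C_0\log n$.

Part 2 is a standard regression argument. It shows that the length of the barrier has the right order in $n$.

**Corollary 2.1 (Price of an unknown network).** Fix $r,d,b,\sigma$ and suppose Assumptions 1 and 2 hold. If $n,T\to\infty$ with $T\le T_*$, then
$$\inf_{\text{policies}}\mathrm{BayesReg}_T=\big(V_n^*-V_{\rm loc}+o(1)\big)\,nT.$$
In particular, welfare arbitrarily close to optimal can be reached in a number of rounds independent of $n$ if and only if $V_n^*-V_{\rm loc}\to0$.

### 5.3 The Cost of Discovery

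Theorem 1 allows the degree to grow, so it also gives polynomial lower bounds. Consider $r_i=\gamma Z_id_i^1$, under which treatment helps a unit in proportion to its number of treated neighbors. This is the interaction term in Specification B of Gleich et al. (2026b).

**Theorem 3 (Optimal regret under interaction).** There are absolute constants $b_0,c_1>0$ such that the following holds for $r_i=\gamma Z_id_i^1$. Fix $b\le b_0$ and $a\ge1$. If $n$ is large, $\log n\le d\le\sigma^2/\gamma^2\le n^{c_1}$ and $1\le T\le n^a$, then
$$\inf_{\text{policies}}\mathrm{BayesReg}_T=\Theta\Big(\gamma n\sqrt d\,\min\Big\{T,\frac{\sigma^2\log n}{\gamma^2}\Big\}\Big).$$
The implied constants depend only on $b$ and $a$.

When $\gamma=\sigma/\sqrt d$, fluctuations in exposure are comparable to the noise. The regret is then $\Theta(\sigma n\min\{T,d\log n\})$. It grows linearly until it reaches the order of $\sigma$ times the entropy of $\mathbf A$.

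A separate, elementary argument covers one dense example.

**Proposition 1.** Let $\rho=1/2$, $B=n$ and $r_i=\gamma\mathbf 1\{d_i^1\text{ is odd}\}$. Every policy has $\mathrm{BayesReg}_T=\Omega(\gamma n\min\{T,n\})$.

Here a single treated neighbor has effect $\gamma$, as the explore-then-commit theorem of Gleich et al. (2026b) requires. The factor $n^2$ in that theorem therefore cannot be reduced in general, apart from logarithms.

## 6 Examples

### 6.1 Additive Spillovers

**Corollary 2.2.** Fix $r,d,b$. If Assumption 1 holds and each $r_i$ is affine in $\mathbf Z$, then $V_n^*\to V_{\rm loc}$.

This covers the heterogeneous linear-in-means model with bounded coefficients. If its peer effects are nonzero, near-optimal targeting takes a number of rounds independent of $n$. By Theorem 1, almost none of the network can be recovered at that point. Low regret is therefore not evidence that the network has been learned.

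### 6.2 Saturation

Let $r_i=Z_i\mathbf 1\{d_i^1=0\}$, the saturation term in Specification A of Gleich et al. (2026b). The units with reward 1 form an independent set, and treating an independent set rewards all its members.

Fix $b$ and let $d$ be large. The independence number of the network is $(2+o_d(1))n\log d/d$ with high probability (Frieze, 1990). The largest density of a locally generated independent set on the tree is $(1+o_d(1))\log d/d$ (Rahman and Virág, 2017, Theorem 4.1). Hence, for large $n$,
$$V_{\rm loc}=\big(\tfrac12+o_d(1)\big)V_n^*.$$
About half of the optimal welfare is available after a bounded number of rounds. Any further fixed gain requires order $\log n$ rounds, even for exact Thompson sampling.

### 6.3 A Polynomial Separation

Take $\gamma=\sigma/\sqrt d$, with $d$ a small power of $n$ and $b\le b_0$ fixed. Under $r_i=\gamma d_i^1$, the gain from treating $i$ is $\gamma d_i$. Split the units into $k=\lceil n/B\rceil$ groups and probe each. The sum of $i$'s averages is $\gamma d_i+N(0,k\sigma^2/m)$. Treating the $B$ units with the largest sums loses at most $\sigma\sqrt{k/m}$ per capita. So $O(\alpha^{-2})$ rounds reduce the loss to $\alpha\sigma$.

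Under $r_i=\gamma Z_id_i^1$, the proof of Theorem 3 shows that every policy loses $\Omega(\sigma)$ per capita in each of the first $d\log n/60$ rounds. One interaction turns a constant learning time into a polynomial one.

## 7 Limitations and Conclusion

**Limitations.** The results are asymptotic. The constants $c$ and $b_0$ are small, and Algorithm 1 is an existence proof whose number of rounds is very large. We attain $V_{\rm loc}$ only for fixed mean degree. The barrier uses Gaussian noise and the Erdős–Rényi prior, and it does not reach dense networks. Priors with latent communities or geometry remain open.

**Conclusion.** On sparse random networks, adaptive experiments that are too short to identify edges achieve exactly the welfare of local algorithms. Whether the network must be learned is therefore a property of the offline allocation problem. Network recovery improves per-capita welfare precisely when the global optimum exceeds the local one.

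## Appendix A: Proof of Theorem 1

Fix a round $T\le T_*$. We may assume that $n$ is large. Call a quantity *negligible* if it is at most $C(dT)^Cn^{-1/C}$ for an absolute constant $C$. Negligibility is preserved by addition, square roots and multiplication by powers of $dT$. It suffices to bound $W_T-V_{\rm loc}$ by $\mu+\gamma$ times a negligible quantity and then take $c$ small.

### A.1 Realizing a Star by a Local Rule

A *player* has private randomness. In each round it emits a bit and receives a bit. The emitted bit is a function of its randomness and the bits received in earlier rounds.

Its *strategy* $p_t(z,x)$ is the probability that it emits 1 in round $t$ when fed the fixed string $x\in\{0,1\}^{t-1}$, conditional on having emitted $z\in\{0,1\}^{t-1}$. We call it a *$p$-player*. Conditional laws on null events are fixed arbitrarily.

Connect a $p$-player to a partner with independent randomness. The event that the dialogue so far equals a given pair of strings is the intersection of one event about each party's randomness. This gives the following property.

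**(P)** Given the partner's entire randomness and the dialogue so far, the player's next bit is $\mathrm{Bern}(p_t)$. Hence the joint law of the partner's randomness and the first $t$ rounds depends on the player only through $p_1,\dots,p_t$.

The *star* of a unit begins with a *static part*: its parameter $\theta$ and its edge parameters $\eta_1<\dots<\eta_D$. These index its $D$ *ports*. For $t=1,\dots,T$, the star then lists the unit's treatment $z_t$, followed by its neighbors' treatments $x_{t,1},\dots,x_{t,D}$. It contains no unit labels.

For a law $\nu$ on stars and a strategy $p$, let $e_0$ be the total variation distance between the static part of $\nu$ and that of the root of the tree. Define
$$e_1=\sum_{t\le T}\mathbb E_\nu\sum_{a\le D}\big|\nu(x_{t,a}=1\mid\text{earlier entries})-p_t(x_{<t,a},z_{<t})\big|,$$
$$e_2=\sum_{t\le T}\max_{|\phi|\le1}\mathbb E_\nu\sum_{a\le D}\phi(z_{<t},x_{<t,a})\big(z_t-p_t(z_{<t},x_{<t,a})\big).$$
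Thus $e_1$ measures how far the neighbors are from independent $p$-players. Likewise, $e_2$ measures how far the center, seen from one port, is from a $p$-player. Put $\bar D=(\mathbb E_\nu D^2)^{1/2}+(d^2+d)^{1/2}$.

**Lemma 1.** There are local rules $Z_1,\dots,Z_T$ on the tree under which the law of the root's star is within total variation distance
$$e_0+e_1+2e_2+2T\bar D\sqrt{e_0+e_1}$$
of $\nu$.

*Proof.* **An ideal star.** Let $\kappa$ be the program that draws each $z_t$ from its conditional law under $\nu$ given the earlier entries. Define $\nu^*$ by drawing the static part from the tree, running $\kappa$ at the center, and attaching an independent $p$-player to each port. Coupling the entries one at a time gives $\mathrm{TV}(\nu,\nu^*)\le e_0+e_1$.

Now give this center one extra port, with an independent uniform edge parameter. Seen through that port, the center and its attached players form a single player. Call its strategy $q$.

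The ports form a Poisson process of intensity $d$. By Mecke's formula, for any function $G$ of a dialogue, $\mathbb E_{\nu^*}\sum_aG(z,x_a)$ equals $d$ times the mean of $G$ in a dialogue between a $q$-player and a $p$-player. Take $G=\operatorname{sign}(q_t-p_t)(z_t-p_t)$, with both strategies evaluated at $(z_{<t},x_{<t})$. Since $|\sum_aG|\le D$, replacing $\nu^*$ by $\nu$ changes the expectation by at most $\bar D\sqrt{e_0+e_1}$. Therefore, in this dialogue,
$$d\sum_{t\le T}\mathbb E|q_t-p_t|\le e_3:=e_2+T\bar D\sqrt{e_0+e_1}. \tag{2}$$

**Adapters.** An *adapter* sits between an inner and an outer party and holds a dialogue with each. It starts intact, and while it is intact the two dialogues coincide.

In round $t$, an intact adapter passes the outer party's bit inward unchanged. It takes the inner party's bit $z_t$ and passes outward a bit $\tilde z_t$. This bit is drawn from the maximal coupling of $\mathrm{Bern}(q_t)$ and $\mathrm{Bern}(p_t)$, conditional on the first coordinate being $z_t$. If $\tilde z_t\ne z_t$, the adapter *breaks*. From then on it continues the two dialogues separately, drawing its bits in each from strategy $p$.

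By (P), whether or not the adapter has broken, the following hold through any round $t$.

- (a) If the outer party is a $p$-player, then it and the adapter form a $p$-player when seen from inside.
- (b) If the inner party is a $q$-player, then it and the adapter form a $p$-player when seen from outside.

Suppose the inner party is a $q$-player and the outer party is a $p$-player. By (a), the inner dialogue has the law used in (2). An intact adapter breaks in round $t$ with conditional probability $|q_t-p_t|$. So it ever breaks with probability at most $e_3/d$.

**The local rule.** Run $\kappa$ at every vertex of the tree. Put an adapter on each port, with the vertex as its inner party, and connect the two adapters on each edge. The seeds supply all randomness. Let $Z_t$ be the bit produced by $\kappa$ in round $t$. It is determined by the ball of radius $t$.

A *branch* consists of a non-root vertex $j$, all its descendants, and all their adapters, including the adapter of $j$ that faces its parent. We count the shape and parameters of the branch as part of its private randomness.

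We show by induction on $t$ that a branch is a $p$-player through round $t$. Suppose this holds for $t-1$. By (a), the ports of $j$ that face its children see independent $p$-players through round $t-1$. The bits of $j$ through round $t$ use only those rounds. By (P), $j$ and everything below it form a $q$-player through round $t$. Then (b) completes the induction.

It follows from (a) that the star seen by the program at the root has law exactly $\nu^*$. This is the root's true star unless an adapter on one of its edges breaks. By Mecke's formula, a distinguished edge at the root joins two independent branches. Each of its two adapters therefore lies between a $q$-player and a $p$-player. The expected number of broken adapters on the root's edges is at most $2e_3$. The total distance is at most $e_0+e_1+2e_3$. ∎

### A.2 Decoupling Two Units

A *record* is a list $X=(\xi_0,\zeta_1,\xi_1,\dots,\xi_{T-1},\zeta_T)$ of *inputs* $\xi_t$ and discrete *outputs* $\zeta_t$. Fix laws $\pi_0,\dots,\pi_{T-1}$. A law on records is *causal* if each $\xi_t$ has law $\pi_t$ and is independent of the earlier entries. Write $\xi^i$ and $\zeta^i$ for all inputs and all outputs of a record $X_i$.

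**Lemma 2.** Let $X_1,\dots,X_K$ be exchangeable records, with $K\ge4$. Suppose that, for each $t$, the inputs $\xi_t^1,\dots,\xi_t^K$ are i.i.d. with law $\pi_t$ and independent of the earlier entries of all records. Suppose also that $H(\zeta^i\mid\xi_0^i)\le h$.

Then there is $k<\lfloor\sqrt K\rfloor$ such that, with $M=(X_1,\dots,X_k)$, the law of $(M,X_{k+1},X_{k+2})$ is within total variation distance $C\sqrt h\,K^{-1/4}$ of a law of the following form: draw $M$, and then draw two independent records from a causal law $\lambda_M$.

*Proof.* Let $N=\lfloor\sqrt K\rfloor$. The inputs of different records are independent, so
$$\sum_{j\le2N}I(X_j;X_1,\dots,X_{j-1})=\sum_{j\le 2N}H(\zeta^j\mid\xi^j)-H(\zeta^{1:2N}\mid\xi^{1:2N})\le2Nh.$$
By exchangeability the terms on the left are nondecreasing. Hence $I(X_{N+1};X_1,\dots,X_N)\le2h$. The chain rule and exchangeability then give $k<N$ with
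$$I(X_{k+1};X_{k+2}\mid M)\le2h/N.$$

Let $\tilde\lambda_M$ be the law of $X_{k+1}$ given $M$. Obtain $\lambda_M$ from it by keeping the conditional law of each output and replacing that of each input $\xi_t$ by $\pi_t$.

Let $\mathcal G_t$ be generated by $\xi^{1:k}$ and by the entries of all records that precede $\xi_t$. Let $\mathcal G_T$ be generated by all entries. For each $i>k$, the chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}(\tilde\lambda_M\|\lambda_M)\le\sum_{t<T}I(\xi_t^i;M,\mathcal G_t).$$
The variables $(\xi_t^i)_{i>k}$ are independent of one another and of $\mathcal G_t$. Therefore
$$\sum_{i>k}I(\xi_t^i;M,\mathcal G_t)\le I\big((\xi_t^i)_{i>k};\zeta^{1:k}\mid\mathcal G_t\big)\le H(\zeta^{1:k}\mid\mathcal G_t)-H(\zeta^{1:k}\mid\mathcal G_{t+1}).$$
Summing over $t$ yields $\mathbb E\,\mathrm{KL}(\tilde\lambda_M\|\lambda_M)\le kh/(K-k)\le2h/\sqrt K$. Pinsker's inequality and the triangle inequality finish the proof. ∎

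### A.3 Proof of the Theorem

Relabel the units uniformly at random before running the policy. This preserves $W_T$ and makes the law $P$ of the experiment invariant under permutations of the units.

**Step 1: two nonadjacent units.** Define the record of unit $i$ as follows. The input $\xi_0^i$ is the static part of its star. The output $\zeta_t^i$ lists the round-$t$ treatments in its star. For $t\ge1$, the input is $\xi_t^i=\varepsilon_{t,i}$.

Set $K=\lceil n^{2/5}\rceil$, and let $P^0$ be $P$ conditioned on there being no edges inside $[K]$. Under $P^0$, the first $K$ records satisfy Lemma 2 with $h=(d+1)T$. Take $k$, $M$ and $\lambda_M$ from the lemma, and put $u=k+1$ and $v=k+2$. Let
$$\Xi=(M,X_u,X_v,\eta_{uv},\eta_{vu}).$$
Under $P^0$, the last two coordinates are uniform and independent of the rest. Let $Q^0$ be the law given by the lemma, with two independent uniforms appended. As laws of $\Xi$,
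$$\mathrm{TV}(P^0,Q^0)\le C\sqrt h\,n^{-1/10}.$$

**Step 2: inserting the edge.** Let $P^1$ be $P$ conditioned on $uv$ being the only edge inside $[K]$. Under $P^1$, compute $X_u$ and $X_v$ as though this edge were absent. That is, omit its ports, and let $\xi_t^i$ be $Y_{t,i}$ minus the mean outcome without the edge.

For $i\in\{u,v\}$, let $\Delta_{t,i}\in[-\gamma,\gamma]$ be the change in that mean caused by the edge. The quantity $\Delta_{t,u}$ is a function of $\xi_0^u$, $\zeta_t^u$, $\eta_{uv}$ and $Z_{t,v}$, and symmetrically for $v$.

Compare $P^1$ with $P^0$ on the remaining edges, the parameters, and the data $\mathbf Z_1,\mathbf Y_1,\dots,\mathbf Y_{T-1},\mathbf Z_T$. The policy's conditional probabilities cancel, and the likelihood ratio is
$$\Lambda=\prod_{t=1}^{T-1}\prod_{i\in\{u,v\}}\exp\Big(\frac{\Delta_{t,i}\,\xi_t^i}{\sigma^2}-\frac{\Delta_{t,i}^2}{2\sigma^2}\Big).$$
This is a function of $\Xi$. Integrating the Gaussian inputs backward in time gives
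$$\mathbb E_{P^0}\Lambda^2\le e^{2T\gamma^2/\sigma^2}\le n^{1/30}. \tag{3}$$

Define $dQ^1=\Lambda\,dQ^0$. Because $\lambda_M$ is causal, $Q^1$ is a probability law. It is generated like $Q^0$, except that each $\xi_t^i$ with $t\ge1$ is drawn from $N(\Delta_{t,i},\sigma^2)$.

For any event $E$ and any $L>0$, splitting on $\{\Lambda\le L\}$ gives
$$P^1(E)-Q^1(E)\le\frac{\mathbb E_{P^0}\Lambda^2}{L}+L\,\mathrm{TV}(P^0,Q^0).$$
Taking $L=n^{1/15}$ shows that $\mathrm{TV}(P^1,Q^1)\le C\sqrt h\,n^{-1/30}$.

Under $Q^1$ and given $M$, the units $u$ and $v$ run the same program with independent randomness. Each depends on the other only through the other's treatment bits, and its round-$t$ outputs use only the bits received before round $t$. They are therefore two players with a common strategy, which we call $p^M$.

**Step 3: checking Lemma 1.** Under $P$, let $S$ be the true star of $u$, and let $\nu_M$ be its law given $M=(X_1,\dots,X_k)$. Let $F(M,S,a)$ be a function of a star with a distinguished port, with $|F|\le1$. Write $a_j$ for the port of $u$ that leads to $j$. Then
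$$\mathbb E_P\sum_aF(M,S,a)=\rho\sum_{j\ne u}\mathbb E_P[F(M,S,a_j)\mid A_{uj}=1].$$
By exchangeability, every term with $j>k$ equals the term $j=v$. Also, $P(\cdot\mid A_{uv}=1)$ is within total variation distance $K^2\rho$ of $P^1$, and under $P^1$ the triple $(M,S,a_v)$ is a function of $\Xi$. Step 2 now shows that
$$\Big|\mathbb E_P\sum_aF(M,S,a)-d\,\mathbb E_{Q^1}F(M,S,a_v)\Big| \tag{4}$$
is negligible, uniformly in $F$.

Form $e_0,e_1,e_2$ from the pair $(\nu_M,p^M)$. We check that each has negligible mean.

- The round-$t$ term of $\mathbb Ee_1$ equals $\mathbb E_P\sum_aF$, where $F$ is $x_{t,a}-p^M_t(x_{<t,a},z_{<t})$ times a sign determined by $M$, $a$ and the entries preceding $x_{t,a}$. Under $Q^1$ and given $M$, the port $a_v$ and the entries preceding $x_{t,a_v}$ are functions of $u$'s randomness and the dialogue before round $t$. So $\mathbb E_{Q^1}F=0$ by (P), and (4) applies.
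- For $\mathbb Ee_2$, take $F=\phi^M\cdot(z_t-p_t^M(z_{<t},x_{<t,a}))$, where $\phi^M$ attains the maximum. Then $\mathbb E_{Q^1}F=0$ by (P) applied to $u$, and (4) applies again.
- Under $Q^0$, the static part of $u$ is independent of $M$ and has $\mathrm{Bin}(n-K,\rho)$ ports. This law is within $(K+1)\rho$ of the root's. Since $\mathrm{TV}(P,P^0)\le K^2\rho$, Step 1 shows that $\mathbb Ee_0$ is negligible.

**Step 4: welfare and budget.** Let $e(M)$ be the bound of Lemma 1, truncated at 1. Since $\mathbb E\bar D^2\le8d^2$, Cauchy–Schwarz shows that $\mathbb Ee(M)$ is negligible.

Fix $M$ and take the rule $Z_T$ from Lemma 1. Since $|r|\le\mu+\gamma D$, its value is within $(2\mu+\gamma\bar D)\sqrt{e(M)}$ of $\mathbb E[r_u(\mathbf Z_T)\mid M]$.

Given $M$, the units $k+1,\dots,n$ are exchangeable and at most $B$ of them are treated. Hence $P(Z_{T,u}=1\mid M)\le B/(n-k)$, and the rule treats with probability at most $b+2K/n+e(M)$. Cancel treatments independently at random to bring this probability down to at most $b$. By (1),
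$$\mathbb E[r_u(\mathbf Z_T)\mid M]\le V_{\rm loc}+C(\mu+\gamma\bar D)\sqrt{e(M)+K/n}.$$
The left side has mean $W_T$. Averaging over $M$ and applying Cauchy–Schwarz proves the welfare bound.

**Step 5: the list of pairs.** The calculation in (3) also bounds the likelihood ratio between $A_{ij}=1$ and $A_{ij}=0$ after at most $T_*$ complete rounds. For a list $\mathcal L$ computed from these rounds, Cauchy–Schwarz and $\rho\le1/2$ give
$$P(ij\in\mathcal L\mid A_{ij}=1)\le n^{1/60}\sqrt{2P(ij\in\mathcal L)}.$$
Multiply by $\rho$, sum over pairs, and apply Cauchy–Schwarz again. If $|\mathcal L|\le n^{3/2}$, the expected number of edges in $\mathcal L$ is at most $dn^{3/4+1/60}$. ∎

## Appendix B: Proof of Theorem 2

**Part 1.** Fix a small $\beta>0$ and a feasible local rule $\psi$ with value at least $V_{\rm loc}-\beta$. The *table* of a unit lists its mean outcome under each assignment to its closed neighborhood.

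*We may assume that $\psi$ depends on the parameters only through the tables.* Split each seed into three independent parts. Use the first to order the neighbors of each vertex. Given the tree and these orders, the blocks $(\theta_i,(\eta_{ij})_j)$ are independent, and each table is a function of its own block. Use the second part to redraw each block from its conditional law given its table. Apply $\psi$ to the redrawn blocks and the third parts. This changes neither the tables nor the law of the input to $\psi$, so the value and the treatment probability are preserved.

Choose $R$ so that $\psi$ uses only the tables within distance $R$ and the seeds within distance $R+1$.

*Next, discretize $\psi$.* Let a color be the first $\ell$ binary digits of the seed, so that $\chi=2^\ell$. Let $\Gamma=s+2^{-\ell}\mathbb Z$, with $s$ chosen so that almost surely no table entry lies on any of these grids. As $\ell$ grows, the colored balls with rounded tables form increasing countable partitions that separate the inputs of $\psi$. By martingale convergence, for large $\ell$ some function of the colored, rounded ball agrees with $\psi$ with probability at least $1-\beta$.

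*Algorithm 1 recovers these balls.* Call a unit *regular* if:

- its degree is at most $d_{\max}$;
- the colors in its closed neighborhood are distinct;
- each neighbor has an effect of size at least $\delta$ at some assignment;
- every entry of its table is at distance at least $\delta$ from $\Gamma$.

Suppose no probe is trimmed, and consider a regular unit whose probe averages all lie within $\delta/10$ of their means. In Step 3, an absent color produces differences of at most $\delta/5$, while a neighbor's color produces a difference of at least $4\delta/5$. So the neighbor colors and the rounded table are correct. In Step 5, the unit's average is within $\delta/5$ of the correct reference value and more than $3\delta/10$ from the other. So every bit is read correctly.

If this holds for all units within distance $R$ of $i$, and the ball of radius $R+1$ is a tree, then by induction the $R$-view of $i$ determines its colored, rounded ball.

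Choose in order $d_{\max}$ large, $\ell$ large with $(d_{\max}+1)/\chi<b$, $\delta$ small, and $m$ large. Assumption 2 permits the choice of $\delta$, and the number of probes depends on neither $m$ nor $n$. The conditions above then hold at a given unit with probability at least $1-\beta-o(1)$. In particular, each probe uses at most $d_{\max}+1$ color classes, so trimming occurs with probability $o(1)$.

*Conclusion.* One of the maps in Step 6 agrees with $\psi$ on all but an expected fraction $2\beta+o(1)$ of the units. With high probability $\psi$ treats at most $(b+o(1))n$ units, so trimming changes a further fraction of at most $2\beta+o(1)$. By (1) and local convergence, this allocation has welfare at least $V_{\rm loc}-O(\sqrt\beta)-o(1)$. Choosing among a fixed number of allocations by their noisy totals loses $O(\sigma/\sqrt n)$ per capita. Take $\beta$ small.

**Part 2.** For $C_0\log n$ rounds, treat each unit independently with probability $b/2$. The budget holds throughout with probability $1-o(1)$.

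Fix $d_{\max}$ and $\beta$, and put $\tau=\beta(b/2)^{d_{\max}+1}$. Let $\mathcal H$ consist of the functions of at most $d_{\max}+1$ coordinates with values in a finite $\tau/2$-net of $[-\mu-\gamma d_{\max},\,\mu+\gamma d_{\max}]$. Fit each $r_i$ by least squares over $\mathcal H$.

Suppose $d_i\le d_{\max}$. Some $g_0\in\mathcal H$ has mean squared error at most $\tau^2/4$. Any $g\in\mathcal H$ with $\|g-r_i\|_\infty>\beta$ has mean squared error at least $\tau^2$, because $g-r_i$ depends on at most $2d_{\max}+2$ coordinates. Given the network and parameters, the per-round differences between the losses of $g$ and $g_0$ are i.i.d. and sub-Gaussian, with mean at least $3\tau^2/4$.

There are $O(n^{d_{\max}+2})$ pairs $(i,g)$. For large $C_0$, a union bound shows that with probability $1-o(1)$ no such $g$ is selected. The fitted total $\hat f$ then satisfies
$$\|\hat f-f\|_\infty\le\beta n+2\sum_{i:\,d_i>d_{\max}}(\mu+\gamma d_i).$$
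Commit to a feasible maximizer of $\hat f$. For small $\beta$ and large $d_{\max}$, the expected loss is at most $\alpha n$. ∎

### B.1 Corollaries

Running a local rule on the network and trimming it to the budget shows that $\liminf_n V_n^*\ge V_{\rm loc}$.

*Proof of Corollary 2.1.* Summing Theorem 1 over rounds gives the lower bound. Each round has expected regret at most $2n(\mu+\gamma d)$. Algorithm 1 therefore has regret at most $O(nT_0)+nT(V_n^*-V_{\rm loc}+\alpha)$, for any $\alpha>0$. The final statement follows from the same two theorems. ∎

*Proof of Corollary 2.2.* Write $f(\mathbf Z)=f(\mathbf 0)+\sum_js_jZ_j$, as in Gleich et al. (2026b). The score $s_j$ is determined by the ball of radius 2, and $|s_j|\le2\mu+4\gamma d_j$.

On the tree, choose a threshold $\lambda\ge0$ and treat the vertices with $s_j>\lambda$, breaking ties at random. We can arrange that the treatment probability is at most $b$, with equality if $\lambda>0$. By mass transport, this rule has value
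$$\mathbb Er_o(\mathbf 0)+\lambda b+\mathbb E(s_o-\lambda)_+.$$
Every feasible allocation satisfies $f(\mathbf Z)\le f(\mathbf 0)+\lambda B+\sum_j(s_j-\lambda)_+$. Local convergence gives $\limsup_nV_n^*\le V_{\rm loc}$. ∎

## Appendix C: Proof of Theorem 3

If the set $S$ is treated, then $f=2\gamma e(S)$, where $e(S)$ counts the edges inside $S$. Put
$$\ell=\log(1/b),\qquad w=b^2d/2,\qquad g=b^{3/2}\sqrt{d\ell}.$$
Then $g^2/w=2b\ell$, and $g/w\to0$ as $d\to\infty$.

We use Bernstein's inequality in this form: a sum of independent variables in $[0,2]$ with total variance at most $V$ exceeds its mean by $x$ with probability at most $\exp(-x^2/(2V+2x))$.

**Lemma 3.** Fix a sufficiently small $b$. For all sufficiently large $d$ and all $n\ge d^2$,
$$w+0.98g\le\frac{V_n^*}{2\gamma}\le w+2g,\qquad\frac{V_{\rm loc}}{2\gamma}\le w+0.97g.$$

*Proof.* Let $F=\max_{|S|=B}e(S)$, so that $V_n^*=2\gamma\,\mathbb EF/n$. In the first two parts, $o(\cdot)$ refers to $d\to\infty$, uniformly in $n\ge d^2$.

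**Upper bound on $\mathbb EF$.** A given set has $e(S)\ge(w+1.5g)n$ with probability at most $e^{-(2.25-o(1))b\ell n}$. There are at most $e^{b(\ell+1)n}$ sets, and $F\le n^2$. Hence $\mathbb EF\le(w+2g)n$.

**Lower bound on $\mathbb EF$.** Call a set of size $B$ *dense* if $e(S)\ge(w+g)n$. The standard bound $\mathbb P(\mathrm{Bin}(N,\rho)=k)\ge e^{-N\,\mathrm{KL}(k/N\|\rho)}/(N+1)$ shows that a given set is dense with probability at least $e^{-b\ell n-o(n)}$.

If $|S\cap S'|=yB$, then $e(S)+e(S')$ has variance at most $2wn(1+y^2)$. So both sets are dense with probability at most $\exp(-2b\ell n/(1+y^2)+o(n))$. The fraction of pairs with this overlap is at most $2^Bb^{yB}$.

Since $2-2/(1+y^2)\le y$, the number $X$ of dense sets satisfies $\mathbb EX^2\le2^{bn}e^{o(n)}(\mathbb EX)^2$. Therefore
$$\mathbb P\big(F\ge(w+g)n\big)\ge2^{-bn}e^{-o(n)}. \tag{5}$$

Deleting an edge lowers $F$ by at most 1, and only edges inside a fixed maximizer can lower it. Thus the decrements sum to at most $F$. For such self-bounding functions of independent variables, Boucheron et al. (2000) prove
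$$\mathbb P(F\ge\mathbb EF+x)\le\exp\big(-x^2/(2\,\mathbb EF+2x/3)\big).$$
If $\mathbb EF<(w+0.98g)n$, the probability in (5) is at most $e^{-(0.0004-o(1))b\ell n}$. This contradicts (5) when $b$ is small.

**The local value.** Fix $d$, and suppose a feasible rule has value greater than $2\gamma(w+0.97g)$. Adding treatments cannot reduce the value, so we may assume that the rule treats with probability exactly $b$.

Run the rule on an Erdős–Rényi graph with $N\to\infty$ vertices and mean degree $d$, obtaining a set $S$. Redraw each edge indicator, parameter and seed independently with probability $s$, and run the rule again to obtain $S'$. Write $e'$ for edge counts in the second graph.

The mean of $|S\cap S'|/N$ is continuous in $s$ and runs from $b+o(1)$ to $b^2+o(1)$. Choose $s$ so that it equals $b/3$, and pass to a subsequence along which $s$ converges. The union of the two graphs is an Erdős–Rényi graph with independent marks, so local convergence applies to it. With high probability,
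$$|S|,|S'|=(b+o(1))N,\qquad|S\cap S'|=(b/3+o(1))N,$$
$$e(S)+e'(S')\ge2(w+0.97g)N. \tag{6}$$

For large $N$, there are at most $\exp\big((\tfrac53b\ell+3b)N\big)$ pairs of sets with these sizes and this overlap. For a fixed pair, $e(S)+e'(S')$ is a sum of independent variables in $[0,2]$. Its mean is $(2w+o(1))N$ and its variance is at most $(\tfrac{20}9w+o(1))N$.

Since $\tfrac95(0.97)^2>1.69$, Bernstein's inequality bounds the probability of (6) for a fixed pair by $e^{-1.69b\ell N}$ when $d$ is large. For small $b$, the union bound tends to zero, which is a contradiction. ∎

We now prove the theorem, with $c_1=\min\{c,1\}/2$.

**Lower bound.** For large $n$ we have $T_*=\sigma^2\log n/(60\gamma^2)\ge1$. Assumption 1 holds with $\mu=0$. By Theorem 1 and Lemma 3, each round $t\le T_*$ has
$$V_n^*-W_t\ge0.02\gamma g-C\gamma n^{-c}=\Omega(\gamma\sqrt d).$$
Summing over $t\le\min\{T,T_*\}$ gives the bound.

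**Upper bound.** Explore by treating each unit independently with probability $p=b-n^{-1/3}$. In each round the budget fails with probability at most $e^{-2n^{1/3}}$, and the effect of trimming is smaller than any power of $1/n$. Expected welfare is $\gamma d(n-1)p^2$. By Lemma 3, each such round has regret $O(\gamma n\sqrt d)$.

For two exploration rounds with data $(\mathbf Z,\mathbf Y)$ and $(\mathbf Z',\mathbf Y')$, and for $i\ne j$, set
$$U_{ij}=Z_iZ_i'(Z_j-Z_j')(Y_i-Y_i').$$
Given $\mathbf A$, this has mean $2p^3(1-p)\gamma A_{ij}$. Also,
$$|U_{ij}|\le\Big|\gamma\sum_{k\in\mathcal N_i}(Z_k-Z_k')+\varepsilon_i-\varepsilon_i'\Big|,$$
so it is sub-Gaussian with variance proxy $O(\gamma^2d_i+\sigma^2)$.

Since $d\ge\log n$, all degrees are $O(d)$ with probability at least $1-n^{-a-2}$. The variance proxy is then $O(\sigma^2)$. Average $U_{ij}$ over $O(\sigma^2\gamma^{-2}\log n)$ disjoint pairs of rounds and threshold at $p^3(1-p)\gamma$. This recovers $\mathbf A$ with probability $1-O(n^{-a-2})$.

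If rounds remain, commit to an optimal set for the recovered graph. Failures contribute $O(T\gamma n^2\cdot n^{-a-2})=O(\gamma)$ to the regret. ∎

## Appendix D: Proof of Proposition 1

Work over $\mathbb F_2$, where $\mathbf A$ is a uniformly random alternating matrix and $f(\mathbf Z)/\gamma$ is the Hamming weight of $\mathbf A\mathbf Z$.

Let $v_1,\dots,v_s$ be linearly independent. Given $\mathbf Av_1,\dots,\mathbf Av_{s-1}$, the vector $\mathbf Av_s$ is uniform on an affine subspace of codimension $s$. This is seen by writing $\mathbf A$ in a basis that begins with $v_1,\dots,v_s$. It remains true if each $v_j$ is chosen from the earlier answers.

The case $s=1$ gives $\mathbb E|\ker\mathbf A|\le3$, so the expected rank is at least $n-2$. A subspace of dimension $j$ contains a vector of weight at least $j$. Hence $V_n^*\ge\gamma(1-2/n)$.

Fix the noise and the policy's randomness. The policy is then a deterministic function of the vectors $\mathbf A\mathbf Z_t$. Put $k=\lfloor n/50\rfloor$. Among its first $k$ allocations, list those that are linearly independent of earlier ones, and extend the list to $k$ independent vectors $v_1,\dots,v_k$.

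Fix a nonempty $I\subseteq[k]$ and condition on the answers before index $\max I$. By Hoeffding's inequality, $\mathbf A\sum_{j\in I}v_j$ has weight at least $2n/3$ with probability at most $2^ke^{-n/18}$. Each of the first $k$ allocations is such a sum or is zero, and $4^ke^{-n/18}\to0$. Therefore $W_t\le(2/3+o(1))\gamma$ for all $t\le k$. Summing over $t\le\min\{T,k\}$ proves the proposition. ∎
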